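# Loss Plateaus in Looped Transformers: Normalization Cannot Replace 1/N Residual Scaling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Recent parameterizations of looped Transformers scale each residual branch by $1/N$, where $N$ is the loop count. The existing proof that weaker scaling fails concerns linear networks and rests on growth of the residual stream. In a Transformer, normalization hides this growth from every branch and from the readout. We prove that weaker scaling still fails, because the loss becomes flat. We study wide causal Transformers with centered nonlinear MLPs and an arbitrarily small fixed amount of input noise. If the branch multiplier is $N^{-\alpha}$ with $\alpha<1$, then *every* network in a ball around the initialization has vanishing output. The radius is measured in $\mu$P units and depends on neither the width nor $N$. Gradient flow therefore stalls for a time at least polynomial in $N$ in pre-norm models, and exponential in $N^{1-\alpha}$ in post-norm models. Adam with a learning rate that vanishes with $N$ learns nothing in any fixed number of steps. The plateau disappears exactly when $\alpha\ge1$.

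## 1 Introduction

A looped Transformer gains depth by running one stack of $L$ layers $N$ times (Dehghani et al., 2019; Geiping et al., 2025). Training becomes harder as $N$ grows. Wang et al. (2026) address this with Loop-$\mu$P, which puts a factor $1/N$ on each branch and leaves the learning rate independent of $N$. For linear networks trained with SGD, they prove that no other scaling is both stable and nontrivial. They leave attention and normalization open.

Normalization, however, undermines their argument against weaker scaling. They exclude $N^{-\alpha}$ with $\alpha<1$ because the hidden states diverge at initialization. In a pre-norm Transformer, all preactivations and outputs are bounded for every $\alpha$. In a post-norm Transformer, so is the residual stream. We ask whether these models need the factor $1/N$ at all, or whether a smaller learning rate can replace it.

We show that it cannot. When $\alpha<1$, the loops amplify input noise faster than they carry the signal, so the normalized output forgets the signal. Our main theorem says that this holds simultaneously for all weights within a fixed distance of the initialization. It therefore constrains every optimizer for as long as it stays in that region.

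The fixed radius is the main difficulty. Signal-propagation theory describes one random network, whereas trained weights can depend on the initialization in any way. Continuity alone gives a radius that shrinks with $N$, since perturbations are amplified too. We split the hidden state into its mean over the noise and a fluctuation. A weight update of $\mu$P size acts directly on the mean only. We then prove that the fluctuation outgrows the mean by a margin that no small update can close.

## 2 Related Work

**Looped Transformers.** Loop-$\mu$P (Wang et al., 2026) is the closest work. For post-norm models, DeepLoop (Li et al., 2026) obtains a branch-to-skip ratio of order $1/N$ from a first-order upper bound, under a sensitivity assumption. Neither gives a lower bound on training time. Input injection is a different remedy, studied in the kernel regime by Feng and Kolter (2023) and in looped language models by Blayney et al. (2026).

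**Signal propagation and trainability.** Sompolinsky et al. (1988) predicted chaos in random recurrent networks. Poole et al. (2016) and Schoenholz et al. (2017) developed the analogous theory for untied layers, and the latter proposed that networks train only when signals propagate through them. Xiao et al. (2020) analyze this link in the kernel regime. Theorem 1 proves a version of it with shared weights, uniformly over a neighborhood in which features can change by order one.

**Parameterization and techniques.** We use $\mu$P (Yang and Hu, 2021). Rigorous limits of training, such as those of Chaintron et al. (2026), follow a specified optimizer for a fixed number of steps. Our estimate concerns the loss landscape itself. We borrow Gaussian conditioning from Bayati and Montanari (2011), Bolthausen (2014), and Yang (2019), and the net of sparse vectors from Baraniuk et al. (2008). Lemma 6 combines a norm inequality in the style of Haagerup (1979) with the renewal argument used for polymer pinning (Giacomin, 2007).

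## 3 Loop Scaling with Attention and Normalization

### 3.1 Setup

**Model.** For $x,x'\in\mathbb R^n$, write $\langle x,x'\rangle=x^\top x'/n$ and $\|x\|=\langle x,x\rangle^{1/2}$. A sequence has $S$ positions. The stack has $2L$ branches, alternating between causal attention and an MLP:

$$F(y)_i=W_O\sum_{j\le i}a_{ij}W_Vy_j,\quad (a_{ij})_{j\le i}=\operatorname{softmax}_j\langle W_Qy_i,W_Ky_j\rangle,\qquad\text{or}\qquad F(y)_i=B\,\phi(Ay_i).$$

Here $Ay=(A_1y,\dots,A_dy)$, and $\phi:\mathbb R^d\to\mathbb R$ acts coordinatewise. Each branch has its own $n\times n$ matrices. There are $K=2LN$ steps, and step $k$ uses branch $k\bmod 2L$. With branch multiplier $c\in(0,1]$,

$$y_i^k=\frac{x_i^k}{\|x_i^k\|},\qquad x_i^{k+1}=x_i^k+c\,\omega(\|x_i^k\|)\,F_k(y^k)_i,\qquad f=\langle v,y_S^K\rangle. \tag{1}$$

Taking $\omega(r)=1$ gives the **pre-norm** model. Taking $\omega(r)=r$ gives the **post-norm** model, since $y_i^{k+1}$ is then the normalization of $y_i^k+cF_k(y^k)_i$. Define the effective depth

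$$\tau=\log(1+cN)\quad\text{(pre-norm)},\qquad \tau=cN\quad\text{(post-norm)}.$$

**Assumption 1.** The activation $\phi\in C^2$ is nonlinear and has bounded first and second derivatives. For $Z\sim\mathcal N(0,I_d)$, we have $\mathbb E\phi(Z)=0$ and $b:=\mathbb E\nabla\phi(Z)\ne0$.

Examples are tanh, GELU or SiLU minus its Gaussian mean, and the capped gate $\tanh(\mathrm{SiLU}(z_1))\tanh(z_2)$. Centering plays the role of the mean subtraction in Wang et al. (2026).

**Data.** The input is $x_i^0=e_i+\sigma\xi_i$, where $e_i$ is the embedding of the $i$-th token. The $\xi_i\sim\mathcal N(0,I_n)$ are independent, and $\sigma>0$ is fixed but arbitrary. For a finite labeled dataset, $\mathcal L$ is the squared error averaged over examples and noise. We write $\mathcal L_\varnothing$ for the loss of the zero predictor.

**Initialization and limits.** Matrix entries are independent $\mathcal N(0,1/n)$. The readout $v$ and the embeddings of the finitely many vocabulary items are independent $\mathcal N(0,I_n)$. As in Wang et al. (2026), the width tends to infinity before the loop count.

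**Training.** Let $\theta$ collect all these parameters, with initial value $\theta_0$. We use the $\mu$P norm

$$\|\theta\|^2=\sum_{\text{matrices}}\|W\|_{\mathrm F}^2+\sum_{\text{embeddings}}\|e\|^2+\|v\|^2.$$

A change of order $1/n$ in each matrix entry has size of order one in this norm, and it can change features by order one.

### 3.2 A desideratum for trainability

Boundedness does not distinguish between exponents in a normalized network. We ask instead that small updates be able to learn something.

**Desideratum 1 (No plateau).** For every $\delta>0$, the improvement $\mathcal L_\varnothing-\inf_{\|\theta-\theta_0\|\le\delta}\mathcal L(\theta)$ should stay bounded away from zero as $n\to\infty$ and then $N\to\infty$.

**Theorem 1 (Uniform loss of signal).** *Under Assumption 1, there are $\delta,\lambda,C>0$, depending only on $\phi,L,S,\sigma$, with the following property. Fix either normalization, any $c\in(0,1]$, any $N$, and any token sequence. With probability tending to one as $n\to\infty$,*

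$$\sup_{\|\theta-\theta_0\|\le\delta}\ \sup_{\|v'\|\le1}\ \max_{i\le S}\ \mathbb E_\xi\big\langle v',y_i^K(\theta,\xi)\big\rangle^2\le Ce^{-2\lambda\tau}.$$

**Corollary 2 (Classification).** *Let $c=N^{-\alpha}$ with $\alpha\ge0$. With probability tending to one as $n\to\infty$,*

$$\sup_{\|\theta-\theta_0\|\le\delta}|\mathcal L(\theta)-\mathcal L_\varnothing|\le Ce^{-\lambda\tau}. \tag{2}$$

*Hence Desideratum 1 fails on every dataset when $\alpha<1$. If the sequences end in distinct tokens and some label is nonzero, it holds if and only if $\alpha\ge1$.*

Constants in the corollaries may also depend on the dataset and on Adam's moment parameters.

### 3.3 Consequences for training

**Corollary 3 (Training stalls).** *With probability tending to one as $n\to\infty$, the bound $|\mathcal L-\mathcal L_\varnothing|\le Ce^{-\lambda\tau}$ holds along the following trajectories from $\theta_0$.*

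1. *Gradient flow, meaning any absolutely continuous path along which $\mathcal L$ decreases at rate $\|\dot\theta\|^2$, up to time $e^{\lambda\tau}/C$.*
2. *Adam with $\beta_1^2<\beta_2$, any batches, and learning rates $\eta_t/n$ on matrices and $\eta_t$ on vectors, as long as $\sum_t\eta_t\le1/C$.*

In particular, when $\alpha<1$, Adam with learning rate $\eta N^{-\gamma}$ learns nothing over any fixed horizon, for every $\gamma>0$. The other bounds read as follows.

| $\alpha<1$ | Variation of the loss on the ball | Time for gradient flow to leave it |
|---|---|---|
| Pre-norm | $O(N^{-\lambda(1-\alpha)})$ | $\Omega(N^{\lambda(1-\alpha)})$ |
| Post-norm | $O(\exp(-\lambda N^{1-\alpha}))$ | $\Omega(\exp(\lambda N^{1-\alpha}))$ |

The decay in Theorem 1 is optimal up to the value of $\lambda$, and the radius cannot be taken arbitrarily large (Appendix D.4).

**Theory roadmap.** Appendix C derives a closed system for the mean of the hidden state and the covariance of its fluctuation. It is valid for all nearby weights at once. Appendix D.1 shows that the state grows faster than the linearized mean. Appendix D.2 turns this gap into decay of any small mean. Appendix D.3 shows that the mean does become small, whatever the noise level.

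## 4 Conclusion

Normalization keeps an under-scaled looped Transformer bounded, but it leaves the initialization on a loss plateau whose radius does not shrink with the loop count. The exponent $\alpha=1$ is exactly where this plateau disappears. This justifies the factor $1/N$ in the presence of attention and of either placement of normalization, by an argument that does not depend on the optimizer.

---

**Guide to the appendix.** Appendix A states the limitations. Appendix B collects tools. Appendices C and D contain the proofs.

## A Limitations

The results are asymptotic, with $L$ and $S$ fixed, and the constants are not optimized. They use input noise, centered activations with bounded derivatives, and one attention head. They do not cover uncapped SwiGLU, biases, trainable normalization gains, weight decay, or input injection. An optimizer with large enough steps can leave the ball, and we make no claim about what happens afterwards. We do not prove learning-rate transfer at $\alpha=1$.

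## B Notation and Mathematical Tools

Constants $C,\lambda>0$ do not depend on $c,N,n$ unless stated. We write $o(1)$ for quantities that tend to zero in probability as $n\to\infty$ at fixed $c,N$. "With high probability" refers to the same limit. We work on the high-probability event $\mathcal E$ that all initial matrices have operator norm at most 3 and all initial vectors have norm at most 2.

For standard Gaussians $Z,Z'\in\mathbb R^d$ with correlation $\rho$, the Hermite expansion gives

$$\kappa(\rho):=\mathbb E\phi(Z)\phi(Z')=\sum_{j\ge1}\kappa_j\rho^j,\qquad\kappa_j\ge0.$$

Assumption 1 gives $\kappa_1=|b|^2>0$, and $\kappa_p>0$ for some $p\ge2$. The derivative $\kappa'(\rho)=\mathbb E[\nabla\phi(Z)\cdot\nabla\phi(Z')]$ is Lipschitz. The function $\psi_q(u)=\mathbb E\phi(u+\sqrt qZ)$ is Lipschitz in both $u$ and $q$.

We use two known facts.

**(F1) Gaussian isoperimetry** (Ledoux, 2001). If a set of matrix tuples has probability at least $1/2$, the initial matrices lie within Frobenius distance $t$ of it with probability at least $1-e^{-nt^2/2}$.

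**(F2) Norms of polynomials.** Let $P$ be a fixed homogeneous polynomial of degree $j$ in the initial matrices, without transposes. Then $\|P\|_{\rm op}$ is at most $(j+1)$ times the Euclidean norm of its coefficients, plus $o(1)$. Indeed, the norm converges to that of the same polynomial in free circular variables (Haagerup and Thorbjørnsen, 2005; Schultz, 2005, for real matrices). The limiting norm obeys this Haagerup inequality; a short proof is in the loop-depth appendix of Wang et al. (2026).

### B.1 Gaussian conditioning

Consider a computation that starts from vectors independent of the matrices. It makes a fixed number of *queries* $z$ of bounded norm and receives *answers* $Wz$. Queries may depend on earlier answers. Transposes are never used.

**Lemma 4.** *The answers are linear combinations, with bounded random coefficients, of finitely many independent $\mathcal N(0,I_n)$ vectors that are independent of the starting vectors.*

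*Suppose also that the starting vectors have i.i.d. Gaussian rows. Let $g_1,\dots,g_n$ be deterministic functions with $|g_\nu(0)|\le C$ and $|g_\nu(x)-g_\nu(x')|\le C(1+|x|+|x'|)|x-x'|$. If $X_\nu$ lists the $\nu$-th coordinates of all starting vectors and answers, then*

$$\frac1n\sum_\nu g_\nu(X_\nu)=\frac1n\sum_\nu\mathbb E_Z\,g_\nu(Z)+o(1).$$

*In the Gaussian vector $Z$, the answers of one matrix have covariance equal to the empirical Gram matrix of its queries. They are independent of the other matrices' answers and of the starting row.*

**Proof.** Orthonormalize the queries to each matrix in order, adding an arbitrary new direction when a query lies in the previous span. Given the past, the matrix is still Gaussian on the orthogonal complement of that span. The images of the frame vectors are therefore independent $\mathcal N(0,I_n)$ vectors. The answers are their combinations with a coefficient matrix $R$, where $RR^\top$ is the Gram matrix of the queries.

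For fixed coefficient matrices, the displayed formula follows from Chebyshev's inequality. A finite net makes it uniform over bounded coefficient matrices, so it holds for the realized ones. ∎

### B.2 Products of shared matrices

Let $\mathcal H$ be a real Hilbert space. Its Fock space is $\bigoplus_{j\ge0}\mathcal H^{\otimes j}$, with unit vector $\Omega$ in degree zero and creation operators $\ell(g)x=g\otimes x$. For a polynomial $J$ in these operators, let $J_j$ be its part of degree $j$ and put $\|J\|_2=|J\Omega|$. Then $\|J\|_2^2=\sum_j\|J_j\|_2^2$. Also $\|J_j\|_{\rm op}=\|J_j\|_2$, because $J_jx=J_j\Omega\otimes x$.

Products are ordered with later steps on the left. If $J=\prod_k(1+\ell(g_k))$ and $\sum_k|g_k|\le G$, then

$$\|J\|_2\ge1,\qquad \|J_j\|_2\le G^j/j!,\qquad \|J\|_{\rm op}^2\le C(1+G)\|J\|_2^2. \tag{B1}$$

For the last bound, use Cauchy–Schwarz on the degrees $j<e^2G$ and $G^j/j!\le e^{-j}$ on the others.

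Put $X_k=W_OW_V$ at an attention step and $X_k=\kappa_1^{-1/2}B\sum_jb_jA_j$ at an MLP step, using the initial matrices. Let $o_k$ be the basis vector of $\mathbb R^{2L}$ indexed by $k\bmod 2L$. For $t\in[0,C]^K$ and an interval of steps, set

$$P=\prod_k(I+t_kX_k),\qquad J=\prod_k(1+t_k\ell(o_k)).$$

**Lemma 5.** *Fix $\mu\in(0,1)$. The following hold uniformly over $t$ and the interval, with $C$ independent of $\mu$.*

1. $\|P\|_{\rm op}\le\sum_j(2j+1)\|J_j\|_2+o(1)$.
2. *For initial MLP matrices $A_j$ and $B$ from any branches, every submatrix of $A_jPB$ with at most $\mu n$ rows and columns has norm at most $C\mu^{1/4}\exp(C\sum_kt_k)+o(1)$, where the sum is over the interval.*

**Proof.** By equicontinuity in the finitely many $t_k$, it suffices to fix $t$. The part of $P$ with $j$ factors $X_k$ has degree $2j$ in the matrices and coefficient norm $\|J_j\|_2$. Thus (F2) gives part 1.

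For part 2, fix Euclidean unit vectors $x,x'$. On $\mathcal E$, the function $x^\top A_jPBx'$ of the matrices is $C\exp(C\sum t_k)$-Lipschitz in Frobenius norm. It is $o(1)$ by the first assertion of Lemma 4. Extend it to a Lipschitz function, whose median then tends to zero, and apply (F1). A deviation of $s$ times the Lipschitz constant has probability at most $2e^{-ns^2/2}$. The $1/4$-nets over all pairs of supports contain at most $\exp(Cn\mu\log(e/\mu))$ pairs $(x,x')$. A union bound with $s=C\mu^{1/4}$ concludes. ∎

The next lemma is the source of the gap. It needs no stationarity in the step index.

**Lemma 6 (Strict growth).** *Let $g_k\in\mathcal H_0$ and $h_k\in\mathcal H_1$, where $\mathcal H_0\perp\mathcal H_1$ and all pairwise inner products are nonnegative. Suppose the steps split into $H$ consecutive blocks, each with $\sum|g_k|\le\Lambda$ and $|\sum h_k|\ge1/\Lambda$. Put $J=\prod(1+\ell(g_k))$ and $J'=\prod(1+\ell(g_k+h_k))$. Then*

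$$\|J'\|_2\ge C^{-1}e^{\lambda H}\|J\|_2,$$

*where $C,\lambda>0$ depend only on $\Lambda$.*

**Proof.** Write $J_{(a,m]}$ for the product over blocks $a+1,\dots,m$. Telescoping gives

$$J'_{(0,m]}=J_{(0,m]}+\sum_{a=1}^mJ_{(a,m]}\big(J'_{(a-1,a]}-J_{(a-1,a]}\big)J'_{(0,a-1]}.$$

Applied to $\Omega$, the right side is a sum of tensor words with nonnegative inner products. Discarding words or cross terms can only lower its squared norm. From the middle factor keep only $\ell(\bar h_a)$, where $\bar h_a$ is the sum of the $h_k$ in block $a$. The position of the first $\mathcal H_1$ letter makes different degrees of $J_{(a,m]}$ orthogonal, so the norm of each remaining term factors:

$$\|J'_{(0,m]}\|_2^2\ge\Lambda^{-2}\sum_{a=1}^m\|J_{(a,m]}\|_2^2\,\|J'_{(0,a-1]}\|_2^2.$$

On the other hand, submultiplicativity and (B1) give

$$\|J_{(0,m]}\|_{\rm op}^2\le C(m-a+1)\,\|J_{(a,m]}\|_2^2\,\|J_{(0,a-1]}\|_{\rm op}^2.$$

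Hence $Q_m=\|J'_{(0,m]}\|_2^2/\|J_{(0,m]}\|_{\rm op}^2$ satisfies, for some $C\ge1$,

$$Q_0=1,\qquad Q_m\ge C^{-1}\sum_{j=1}^m\frac{Q_{m-j}}{j}.$$

The harmonic series diverges, so we can choose $j_*$ with $\sum_{j\le j_*}1/j\ge2C$. For $m<j_*$ we have $Q_m\ge1/(Cj_*)$. Every later term is at least twice the minimum of its $j_*$ predecessors. Thus $Q_H\ge2^{\lfloor H/j_*\rfloor}/(Cj_*)$, and $\|J\|_{\rm op}\ge\|J\|_2$ finishes the proof. ∎

## C The Width Limit, Uniformly over Weights

In this appendix only, constants may depend on $c$ and $N$. A *visit* is a pair $\pi=(k,i)$ of a step and a position. Unprimed matrices are initial, and primed matrices belong to $\theta$.

### C.1 Fluctuations

Fix a large $R$. A *control* assigns to each visit a number $r_\pi\in[\sigma,R]$, a probability vector $(a_{\pi,j})_{j\le i}$, and a vector $u_\pi\in(\mathbb R^d)^n$ of norm at most $R$.

A control and an $S\times S$ covariance matrix $\Sigma$ determine a positive semidefinite kernel $D$ recursively. Write $\hat D(\pi,\pi')=D(\pi,\pi')/(r_\pi r_{\pi'})$ and $q_\pi=\hat D(\pi,\pi)$. Then

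$$D((k,i),(k',i'))=\Sigma_{ii'}+c^2\sum_{\substack{l<k,\ l'<k'\\ l\equiv l'\ (\mathrm{mod}\ 2L)}}\omega(r_{l,i})\,\omega(r_{l',i'})\,\Gamma((l,i),(l',i')). \tag{C1}$$

For visits $\pi=(k,i)$ and $\pi'=(k',i')$ to the same branch,

$$\Gamma(\pi,\pi')=\begin{cases}\sum_{j,j'}a_{\pi,j}a_{\pi',j'}\hat D((k,j),(k',j'))&\text{(attention)},\\[2pt] \frac1n\sum_\nu\operatorname{Cov}\big(\phi(u_{\pi,\nu}+Z_\pi),\phi(u_{\pi',\nu}+Z_{\pi'})\big)&\text{(MLP)},\end{cases}$$

where $(Z_\pi)$ is centered Gaussian with covariance $\hat D\otimes I_d$. By Gaussian interpolation and Assumption 1, $\Gamma$ is Lipschitz in $(a,u,\hat D)$ on bounded sets, uniformly in $n$.

Now take $\Sigma=\sigma^2I$. Define fluctuations by $w_{0,i}=\sigma\xi_i$ and $w_{k+1,i}=w_\pi+c\,\omega(r_\pi)G_\pi$. Here $\hat w_\pi=w_\pi/r_\pi$ and

$$G_\pi=W_O\sum_ja_{\pi,j}W_V\hat w_{k,j}\qquad\text{or}\qquad G_\pi=B\phi^\circ_\pi,\quad \phi^\circ_\pi=\phi(u_\pi+A\hat w_\pi)-\psi_{q_\pi}(u_\pi).$$

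Every vector $z$ in this computation is a Lipschitz function of $\xi$. The Gaussian Poincaré inequality gives $\operatorname{Cov}_\xi(z)\preceq CI$. Hence, for any matrix $\Delta$ and vector $x$ not depending on $\xi$,

$$\mathbb E_\xi\|\Delta z\|^2\le\|\Delta\|_{\rm F}^2\big(\|\mathbb E_\xi z\|^2+C/n\big),\qquad \mathbb E_\xi\langle x,z\rangle^2\le\|x\|^2\big(\|\mathbb E_\xi z\|^2+C/n\big). \tag{C2}$$

Let $\mathrm{Err}$ be the maximum, over visits and branches, of

$$\|\mathbb E_\xi w_\pi\|,\quad\|\mathbb E_\xi\phi^\circ_\pi\|,\quad\mathbb E_\xi|\langle w_\pi,w_{\pi'}\rangle-D(\pi,\pi')|,\quad\mathbb E_\xi|\langle W_Qw_\pi,W_Kw_{\pi'}\rangle|.$$

**Lemma 7.** *The supremum of $\mathrm{Err}$ over all controls is $o(1)$.*

The supremum matters because our control will depend on the initial matrices.

**Proof.** *One control.* Take any deterministic sequence of controls, and run the computation on two independent copies of the noise. Each coordinate of $\phi^\circ_\pi$ is a Lipschitz function of the corresponding coordinates of $A\hat w_\pi$, bounded at zero uniformly in $u_\pi$. Thus Lemma 4 applies to the product of any two vectors in the computation.

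Induction over the steps shows that inner products of the $w_\pi$ within one copy equal $D+o(1)$. It also shows that inner products across the copies are $o(1)$, since subtracting $\psi_{q_\pi}$ centers the activation. Answers of $W_Q$ and $W_K$ are asymptotically orthogonal.

All vectors have norm at most $C(1+\max_i\|\xi_i\|)$ on $\mathcal E$, so we may take expectations over the noise. The expected inner product of $z$ with its copy is $\|\mathbb E_\xi z\|^2$. Hence $\mathrm{Err}=o(1)$.

*Exponential probability.* Fix $\zeta>0$ and $t\ge1$. For large $n$ and each control, the set of matrices with operator norms at most 3 and $\mathrm{Err}\le\zeta$ has probability at least $1/2$. By (F1), except with probability $e^{-nt^2/2}$, the initial matrices $W$ lie within Frobenius distance $t$ of some $\tilde W$ in this set.

Compare the two computations on the same noise, using

$$Wz-\tilde W\tilde z=W(z-\tilde z)+(W-\tilde W)\tilde z.$$

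By (C2), the last term has $L^2(\xi)$ norm at most $Ct(\zeta+n^{-1/2})$. Induction gives the same bound for all differences. Therefore $\mathrm{Err}(W)\le Ct(\zeta+n^{-1/2})$ on $\mathcal E$.

*All controls.* On $\mathcal E$, $\mathrm{Err}$ is Lipschitz in the control. For each $\epsilon>0$, the controls have an $\epsilon$-net of size $e^{C_\epsilon n}$. Choose $t^2>2C_\epsilon+2$ and then $\zeta=\epsilon/t$. A union bound gives $\sup\mathrm{Err}\le C\epsilon$ with high probability. ∎

### C.2 The reduced system

Given $\theta$ and $\Sigma$, we choose the control step by step. Start from $M_{0,i}=e_i'$, the embedding in $\theta$, and put

$$r_\pi^2=\max\{\sigma^2,\ \|M_\pi\|^2+D(\pi,\pi)\},\qquad m_\pi=M_\pi/r_\pi,$$

$$u_\pi=A'm_\pi,\qquad (a_{\pi,j})_j=\operatorname{softmax}_j\langle W_Q'm_\pi,W_K'm_{k,j}\rangle.$$

The mean evolves by

$$M_{k+1,i}=M_\pi+c\,\omega(r_\pi)\bar F_\pi,\qquad \bar F_\pi=W_O'\sum_ja_{\pi,j}W_V'm_{k,j}\quad\text{or}\quad B'\psi_{q_\pi}(u_\pi). \tag{C3}$$

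We call (C1) and (C3) the *reduced system*. It does not involve $\xi$. For $\|\theta-\theta_0\|\le1$, it defines a control when $R$ is large enough. We call it *proper* if $\|M_\pi\|^2+D(\pi,\pi)\ge\sigma^2$ at every visit. In that case $\|m_\pi\|^2+q_\pi=1$.

**Proposition 8.** *Let $\Sigma=\sigma^2I$. Uniformly over $\|v'\|\le1$ and over all $\|\theta-\theta_0\|\le1$ with a proper reduced system,*

$$\mathbb E_\xi\big\langle v',y_i^k(\theta,\xi)-m_{k,i}\big\rangle^2=o(1).$$

**Proof.** We show by induction that $\|x_i^k-M_{k,i}-w_{k,i}\|\to0$ in probability over $\xi$, uniformly in $\theta$. It is zero at $k=0$.

By Lemma 7 and (C2), fluctuations are asymptotically orthogonal to every bounded vector not depending on $\xi$. Each matrix update $W'-W$ maps them to vectors of vanishing norm. Therefore $\|x_i^k\|=r_\pi+o(1)$, and the attention logits agree with those of the reduced system up to $o(1)$.

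At an MLP step, $A'y_i^k=u_\pi+A\hat w_\pi+o(1)$. The branch output is thus $B'\psi_{q_\pi}(u_\pi)+B\phi_\pi^\circ+o(1)=\bar F_\pi+G_\pi+o(1)$. The attention output splits in the same way. This closes the induction.

Finally $\langle v',\hat w_\pi\rangle\to0$ by (C2). Since $y_i^k$ and $m_{k,i}$ are bounded, convergence holds in $L^2(\xi)$. ∎

## D Proofs of the Main Results

Let $E_{ij}=1$ when positions $i,j$ hold the same token, and $E_{ij}=0$ otherwise. For $z\in(0,1]$, the *$z$-system* is the reduced system in which the initial embeddings are multiplied by $\sqrt z$ and

$$\Sigma=\sigma^2I+(1-z)E.$$

Our model is the case $z=1$. All constants below are uniform in $z$. Set $z_1=1+\sigma^2/S$ and $q_*=(1-1/z_1)/2$.

Define a clock $s_k=\sum_{l<k}\varepsilon_l$, where $\varepsilon_l=c/(1+cl)$ for pre-norm and $\varepsilon_l=c$ for post-norm. Then $s_K\ge\tau$. The relative step size at a visit is $\varepsilon_{k,i}=c\,\omega(r_{k,i})/r_{k,i}$.

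### D.1 The state outgrows the linearized mean

Let $\mu_0\le1/2$ be a constant fixed in Lemma 9. A system is *regular before $k_1$* if all visits with steps below $k_1$ satisfy

$$q_\pi\ge q_*,\qquad D(\pi,\pi')\ge0,\qquad \Gamma(\pi,\pi')\ge(1-\mu_0)\,\kappa(\hat D(\pi,\pi')), \tag{D1}$$

where the last condition applies to visits of the same MLP. All terms of (C1) up to step $k_1$ are then nonnegative. Up to that step, $D$ is therefore nondecreasing in each step index, and the system is proper.

Put $t_k=\varepsilon_{k,i}\,a_{(k,i),i}$ at attention steps and $t_k=\varepsilon_{k,i}\sqrt{\kappa_1}$ at MLP steps. Let $P_i(k,l)=\prod_{l\le j<k}(I+t_jX_j)$.

**Lemma 9 (Gap).** *For small enough $\mu_0$, the following holds with high probability. If $\|\theta-\theta_0\|\le1$ and the system is regular before $k_1$, then $\varepsilon_k/C\le\varepsilon_{k,i}\le C\varepsilon_k$ for $k<k_1$. Moreover, for $l\le k\le k_1$,*

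$$r_{l,i}\le Cr_{k,i},\qquad \frac{r_{l,i}}{r_{k,i}}\,\|P_i(k,l)\|_{\rm op}\le Ce^{-\lambda(s_k-s_l)}.$$

**Proof.** We fix the position $i$ and omit it from $r$, $M$, and $D$.

*Norms.* For $l<k$, monotonicity gives $q_*r_l^2\le D(l,l)\le D(k,k)\le r_k^2$. The quantity $\|M_k\|+D(k,k)^{1/2}$ is comparable to $r_k$ and grows by at most $Cc\,\omega(r_k)$ in one step. Hence $r_k\le Cr_l\exp(C\sum_{l\le j<k}\varepsilon_{j,i})$. In the pre-norm case we also get $r_k\le C(1+ck)$.

For the matching pre-norm lower bound, fix an MLP. Let $R_j^2$ be the diagonal value of $D$ at its visit in loop $j\ge0$. The sequence $R_j\ge\sigma$ is nondecreasing. If $j<j'$ and $R_{j'}\le2R_j$, then $\hat D\ge q_*/4$ among the visits in loops $j,\dots,j'-1$. Thus (C1) gives

$$R_{j'}^2\ge\tfrac12c^2(j'-j)^2\kappa(q_*/4).$$

At most $1+Cx/c$ loops therefore have $R_j\in[x,2x)$. Summing over dyadic $x$ gives $c(j+1)\le CR_j$, so $r_k\ge(1+ck)/C$. This proves the comparison of step sizes, which is trivial for post-norm.

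*Comparison with Fock space.* Define

$$g_j=\sqrt{1-\mu_0}\;t_jo_j,\qquad h_j=\sqrt{(1-\mu_0)\kappa_p}\;\varepsilon_{j,i}\,o_j\otimes\chi_j^{\otimes(p-1)},$$

where the vectors $\chi_j$ have Gram matrix $\hat D$. At attention steps put $h_j=0$ instead. We place the $g_j$ and the $h_j$ in orthogonal spaces. Since $\kappa(x)\ge\kappa_1x+\kappa_px^p$ on $[0,1]$, (C1) and (D1) give, for $l\le k,k'\le k_1$,

$$D(k,k')\ge D(l,l)+\sum_{l\le j<k}\ \sum_{l\le j'<k'}\langle g_j+h_j,\,g_{j'}+h_{j'}\rangle\,D(j,j').$$

Let $J'(k)=\prod_{l\le j<k}(1+\ell(g_j+h_j))$. The kernel $D(l,l)\langle J'(k)\Omega,J'(k')\Omega\rangle$ satisfies this relation with equality. By induction,

$$\|J'(k)\|_2^2\le D(k,k)/D(l,l)\le Cr_k^2/r_l^2. \tag{D2}$$

*Blocks.* If $s_k-s_l<4L$, the claim follows from $\|X_j\|_{\rm op}\le C$. Otherwise, split $[l,k)$ into $H\ge(s_k-s_l)/C$ blocks of clock length between $4L$ and $8L+2$. The $\varepsilon_j$ are nonincreasing and at most one, so the visits of a fixed MLP have total clock length at least one in each block. Within a block, the norm bounds above give $\hat D\ge1/C$.

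Lemma 6 therefore applies, with constants independent of $\mu_0$. With (D2), it shows that $\tilde J=\prod_{l\le j<k}(1+\ell(g_j))$ satisfies

$$\|\tilde J\|_2\le Ce^{-\lambda H}r_k/r_l.$$

*Finite width.* The product $J$ of Lemma 5 has $J_j=(1-\mu_0)^{-j/2}\tilde J_j$. By (B1), degrees above $CH$ contribute at most a constant to the bound in Lemma 5(1). Since $\|\tilde J\|_2\ge1$, we obtain

$$\|P_i(k,l)\|_{\rm op}\le CH^2e^{C\mu_0H}\|\tilde J\|_2.$$

Choose $\mu_0$ with $C\mu_0\le\lambda/2$, and then decrease $\lambda$. ∎

From now on $\mu_0$ and $\lambda$ are those of Lemma 9.

### D.2 A small mean decays

A vector of small norm can still have a few large coordinates, on which the activation is far from linear. Lemma 5(2) prevents such coordinates from feeding one another.

**Lemma 10.** *There is $C_1\ge1$ such that, for every small enough $\mu>0$, the following holds with high probability. Suppose $\|\theta-\theta_0\|\le\mu$, the system is regular before $k_1$, and $\max_i\|m_{k,i}\|\le\mu$ for $k_0\le k<k_1$. Then for $k_0\le k\le k_1$,*

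$$\max_i\|m_{k,i}\|\le C_1e^{-\lambda(s_k-s_{k_0})/4}\max_i\|m_{k_0,i}\|. \tag{D3}$$

**Proof.** Write $\psi_1(u)=b\cdot u+\mathcal R(u)$. Assumption 1 gives $|\mathcal R(u)|\le C\min(|u|,|u|^2)$.

At an MLP visit with step in $[k_0,k_1)$, let $I_\pi$ be the set of coordinates where $|(Am_\pi)_\nu|>\mu^{1/4}$. Then $|I_\pi|\le C\mu^{3/2}n\le\mu n$. Put $\zeta_\pi=\mathbf 1_{I_\pi}\mathcal R(Am_\pi)$, and put $\zeta_\pi=0$ at attention visits. Since $1-q_\pi=\|m_\pi\|^2$, equation (C3) becomes

$$M_{k+1,i}=(I+t_kX_k)M_\pi+\varepsilon_{k,i}\,r_\pi\,(B\zeta_\pi+\upsilon_\pi),$$

where

$$\|\zeta_\pi\|\le C\|\mathbf 1_{I_\pi}Am_\pi\|,\qquad \|\upsilon_\pi\|\le C\mu^{1/4}\|m_\pi\|+C\sum_{j<i}\|m_{k,j}\|.$$

Iterating gives

$$m_{k,i}=\frac{r_{k_0,i}}{r_{k,i}}P_i(k,k_0)\,m_{k_0,i}+\sum_{k_0\le l<k}\varepsilon_{l,i}\frac{r_{l,i}}{r_{k,i}}P_i(k,l+1)\,(B\zeta_{l,i}+\upsilon_{l,i}), \tag{D4}$$

where $B$ belongs to step $l$.

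By Lemma 9, the propagator $(r_{l,i}/r_{k,i})P_i(k,l+1)$ has norm at most $Ce^{-\lambda s}$, where $s=s_k-s_l$. Place it between $\mathbf 1_{I_{k,i}}A$ and $B\mathbf 1_{I_{l,i}}$. By Lemma 5(2), the resulting operator has norm at most

$$C\min\big(e^{-\lambda s},\ \mu^{1/4}e^{Cs}\big)\le C\mu^{\beta}e^{-\lambda s/2}$$

for some constant $\beta>0$.

Let $\mathsf m_i$ be the maximum of $e^{\lambda(s_k-s_{k_0})/4}\|m_{k,i}\|$ over $k_0\le k\le k_1$. Define $\mathsf z_i$ likewise from $\zeta_{k,i}$, over $k_0\le k<k_1$. Put $\mathsf f_i=\|m_{k_0,i}\|+\sum_{j<i}\mathsf m_j$.

We have $\sum_{l<k}\varepsilon_le^{-\lambda(s_k-s_l)/4}\le C$. Applying (D4) directly, and again after multiplication by $\mathbf 1_{I_{k,i}}A$, yields

$$\mathsf m_i\le C(\mathsf f_i+\mu^{1/4}\mathsf m_i+\mathsf z_i),\qquad \mathsf z_i\le C(\mathsf f_i+\mu^{1/4}\mathsf m_i+\mu^\beta\mathsf z_i).$$

For small $\mu$, these imply $\mathsf m_i\le C\mathsf f_i$. Induction over the positions proves (D3). ∎

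### D.3 The mean becomes small

We first describe the system at $\theta_0$, whose normalized means we denote by $\bar m_\pi$.

Define kernels $\mathcal K$ and $\mathcal K^z$ by the recursion (C1), with $\Sigma$ replaced by $E+\sigma^2I$ and $zE$, respectively. In both recursions, use $r_\pi^2=\mathcal K(\pi,\pi)$ and uniform attention weights, and let the MLP term be $\kappa$ applied to the normalized kernel. Write $\rho$ and $\rho^z$ for the normalized kernels.

**Lemma 11.** *For $0\le z\le z_1$, each entry of $\rho^z$ is a power series in $z$ with nonnegative coefficients and no constant term, and it is at most one.*

*For $z\le1$, the $z$-system at $\theta_0$ is proper with high probability, and $\langle\bar m_\pi,\bar m_{\pi'}\rangle\to\rho^z(\pi,\pi')$. Over the visits of one MLP, the empirical law of the coordinates of $A\bar m_\pi$ converges to $\mathcal N(0,\rho^z\otimes I_d)$.*

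**Proof.** For $z\le z_1$ we have $0\preceq zE\preceq E+\sigma^2I$. The Schur product theorem propagates this to $0\preceq\mathcal K^z\preceq\mathcal K$, so the entries of $\rho^z$ are at most one. The recursion preserves nonnegative coefficients and the absence of a constant term.

For the limits, apply Lemma 4 to (C3) and induct over the steps. The induction hypothesis is that the Gram matrix of $M$ converges to $\mathcal K^z$ and that $D\to\mathcal K-\mathcal K^z$. It implies that the scalar coefficients converge, so they may be replaced by their limits. The attention logits tend to zero. At an MLP, $u+Z$ is standard Gaussian in the limit. The averaged products of $\psi_q(u)$ thus tend to $\kappa(\rho^z)$, and $\Gamma$ tends to $\kappa(\rho)-\kappa(\rho^z)$. This closes the induction. Properness follows from $\mathcal K(\pi,\pi)\ge1+\sigma^2$. ∎

In particular, $\rho^z(\pi,\pi)\le1/z_1=1-2q_*$ for $z\le1$.

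**Proposition 12.** *There is a constant $\mu>0$ such that, for fixed $z\le1$ and $k_0\le K$, the following holds with high probability. Suppose*

$$\|\theta-\theta_0\|\le\mu,\qquad \max_{k<k_0,\ i}\|m_{k,i}-\bar m_{k,i}\|\le\mu,\qquad \max_i\|m_{k_0,i}\|\le\mu/C_1.$$

*Then the system is proper, and (D3) holds for all $k_0\le k\le K$.*

**Proof.** We show by induction on $k_1$ that the system is regular before $k_1$, and that $\|m_{k,i}\|\le\mu$ for $k_0\le k<k_1$. Both statements are vacuous for $k_1=0$.

Assume them for $k_1$. If $k_1\ge k_0$, Lemma 10 gives $\|m_{k_1,i}\|\le\mu$. By (C1), $D\ge0$ and the system is proper up to step $k_1$. Hence $q_\pi=1-\|m_\pi\|^2\ge q_*$ up to that step, for small $\mu$. It remains to check the last condition of (D1).

Take two visits of one MLP with steps at most $k_1$, and write $x=\hat D(\pi,\pi')\in[0,1]$. Gaussian interpolation gives

$$\Gamma(\pi,\pi')=x\int_0^1\frac1n\sum_\nu\mathbb E\big[\nabla\phi(u_{\pi,\nu}+Z)\cdot\nabla\phi(u_{\pi',\nu}+Z')\big]\,dt,$$

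where $Z,Z'$ have variances $q_\pi,q_{\pi'}$ and covariance $tx$.

Replace each $u_\pi$ by $A\bar m_\pi$ if its step is below $k_0$, and by zero otherwise. Then replace the empirical law by its Gaussian limit from Lemma 11. Since $\nabla\phi$ is bounded and Lipschitz, the integrand changes by at most $C\mu+o(1)$, uniformly in $\theta$.

The two arguments of $\nabla\phi$ are now centered Gaussians with variances $1+O(\mu)+o(1)$. Their covariance is at least $tx$, because $\rho^z\ge0$. The integrand is therefore at least $\kappa'(tx)-C\mu-o(1)$. Using $\kappa(x)\ge\kappa_1x$, we conclude for small $\mu$ that

$$\Gamma(\pi,\pi')\ge\kappa(x)-(C\mu+o(1))\,x\ge(1-\mu_0)\,\kappa(x).$$

This closes the induction, and Lemma 10 gives (D3). ∎

**Proof of Theorem 1.** *Weak signals.* Let $z_0=(\mu/2C_1)^2$. Apply Proposition 12 with $z=z_0$, $k_0=0$, and $\theta=\theta_0$. Letting $n\to\infty$ gives the deterministic bound

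$$\rho^{z_0}(\pi,\pi)\le e^{-\lambda s_k/2}.$$

*The actual signal.* Choose $\vartheta\in(0,1)$ with $z_0^\vartheta z_1^{1-\vartheta}=1$. Hölder's inequality for the power series in Lemma 11 gives

$$\rho^1(\pi,\pi)\le\rho^{z_0}(\pi,\pi)^\vartheta\,\rho^{z_1}(\pi,\pi)^{1-\vartheta}\le e^{-\vartheta\lambda s_k/2}.$$

Choose a constant $s_*$ with $e^{-\vartheta\lambda s_*/4}\le\mu/(3C_1)$. If $s_K<s_*$, the theorem holds by taking $C$ large. Otherwise, let $k_0$ be the first step with $s_{k_0}\ge s_*$. Then $ck_0\le T_0$ for a constant $T_0$. With high probability, the $1$-system has $\|\bar m_{k_0,i}\|\le\mu/(2C_1)$.

*Perturbed weights.* Let $\|\theta-\theta_0\|\le\delta\le1$. Let $\Delta_k$ be the largest discrepancy in $M$ or $D$ between the $1$-systems at $\theta$ and $\theta_0$, over steps up to $k$.

For $k\le k_0$, all $r_\pi$ lie in $[\sigma,C]$, where $C$ now depends on $T_0$ as well. Advancing one step index in (C1) adds at most $k_0\le T_0/c$ terms, each equal to $c^2$ times a Lipschitz function. Equation (C3) adds $c$ times a Lipschitz function. Therefore

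$$\Delta_0\le\delta,\qquad\Delta_{k+1}\le\Delta_k+Cc\,(\Delta_k+\delta)\quad(k<k_0).$$

It follows that $\Delta_{k_0}\le C\delta$, uniformly in $c,N,n$.

Choose a constant $\delta\le\mu$ so small that $\|m_\pi-\bar m_\pi\|\le\mu/(2C_1)$ up to step $k_0$. Proposition 12 now applies to every $\theta$ in the ball. It shows that the system is proper and that $\|m_{K,i}\|\le Ce^{-\lambda\tau/4}$. Proposition 8 transfers this bound to the network, and its $o(1)$ error is negligible at fixed $c,N$. Renaming $\lambda$ completes the proof. ∎

### D.4 Classification, training, and sharpness

**Proof of Corollary 2.** On the ball, $\|v\|\le3$. For a label $Y$, we have $|\mathbb E_\xi(f-Y)^2-Y^2|\le\mathbb E_\xi f^2+2|Y|(\mathbb E_\xi f^2)^{1/2}$. Theorem 1 thus gives (2). When $\alpha<1$, we have $\tau\to\infty$, so Desideratum 1 fails.

For the converse, keep the matrices and embeddings at initialization. By Lemma 4, $M_{K,S}-e_S$ is asymptotically orthogonal to every embedding and to the initial readout. Let $e$ be any initial embedding. Proposition 8 and Lemma 11 give, in $L^2(\xi)$,

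$$\langle e,y_S^K\rangle\to\mathbf 1\{e=e_S\}/r,\qquad r=\mathcal K\big((K,S),(K,S)\big)^{1/2}\in[1,Ce^{C\tau}]. \tag{D5}$$

The upper bound on $r$ holds because each step increases the norm by at most $Cc\,\omega(r)$.

If $\alpha\ge1$, then $\tau\le1$. Pick an example with label $Y\ne0$ and last embedding $e$. Add $tYe$ to the readout, where $t\in(0,1)$ is small enough to stay in the given ball. The output on that example tends to $tY/r$, and all other outputs tend to zero. The loss thus falls below $\mathcal L_\varnothing$ by an amount bounded away from zero in $N$. ∎

**Proof of Corollary 3.** If gradient flow first reaches the boundary of the ball at time $T$, then Cauchy–Schwarz and (2) give

$$\delta^2\le T\int_0^T\|\dot\theta\|^2dt=T\big(\mathcal L(\theta_0)-\mathcal L(\theta_T)\big)\le2CTe^{-\lambda\tau}.$$

For Adam, the condition $\beta_1^2<\beta_2$ and Cauchy–Schwarz bound every entry of the update direction by a constant. Step $t$ therefore has length at most $C\eta_t$ in the $\mu$P norm. The iterates stay in the ball while $C\sum_t\eta_t\le\delta$. ∎

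**Remark (Sharpness).** Equation (D5) shows that the left side in Theorem 1 is at least $e^{-C\tau}/C$.

To see that the radius must be restricted, take the pre-norm model on one token with embedding $e$. Add $Ree^\top/n$ to every $W_V$ and $W_O$, which is an update of norm $O(R)$. Each layer then adds $c\,(R^2\|e\|^2\langle e,y\rangle e+O(R))$ to the state. Let $a=1/(2\sqrt{1+\sigma^2})$. For a large constant $R$, this increment lies in the convex cone $\{x:\langle e,x\rangle\ge a\|x\|\}$ whenever $y$ does. The input lies in the cone with high probability. Hence $\langle e,y^K\rangle\ge a$ for every $N$.
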